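# Which Mutation Operators Create Spurious Modes? The Infinite Population Model on the Real Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the equilibrium population of an evolutionary algorithm can have more modes than its fitness function. The setting is the infinite population model on the real line, with proportional selection and additive mutation. We determine all mutation densities for which this never happens. They are exactly those for which the reciprocal of the bilateral Laplace transform, minus one, extends to an entire function of the Laguerre–Pólya class. No symmetry, smoothness or moment assumption is made on the density. Laplace and hyperbolic secant mutation qualify, while Gaussian, uniform, logistic and Cauchy mutation do not. For centered Gaussian mutation, a fitness function made of two Gaussian components can give the equilibrium arbitrarily many modes, and so can a unimodal one made of three. These extra modes are small: under centered Gaussian mutation every equilibrium is within L¹ distance 0.06 of a density with no more modes than the fitness function.

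**Categories and Subject Descriptors**
G.1.6 [**NUMERICAL ANALYSIS**]: Optimization; G.3 [**PROBABILITY AND STATISTICS**]: Distribution functions

**General Terms**
Theory

**Keywords**
Evolutionary Algorithm; Population Dynamics; Gaussian Mixture; Modes; Total Positivity

## 1. INTRODUCTION

In the dynamical systems view of evolutionary algorithms, a large population is described by a density. One generation multiplies this density by the fitness function, normalizes it, and convolves it with the mutation density [14]. Song and Li [17] observed that the recursion is exactly solvable when mutation is Gaussian and both the fitness function and the initial density are Gaussian mixtures. If the fitness function has $n$ components, the number of population components is multiplied by $n$ in every generation.

Their experiment uses two fitness components, so the exact population has $2^k$ components after $k$ generations. How many of these can appear as modes? More generally, does a count of the modes of the equilibrium population give a lower bound on the number of peaks of the landscape?

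In one dimension there are two good reasons to expect that it does. Gaussian convolution never creates modes. And in the continuous-time model with diffusive mutation, the equilibrium is concave where fitness exceeds its mean and convex elsewhere, so each mode needs its own peak.

We show that the expectation is wrong for discrete generations, and we find exactly when it is right. Call a mutation density $\phi$ on $\mathbb R$ *faithful* if no equilibrium has more modes than its fitness function. Write its Fourier transform as

$$\hat\phi(\xi)=\frac{1}{1+\Psi(i\xi)} .$$

By a theorem of Schoenberg, convolution with $\phi$ never creates sign changes exactly when $1+\Psi$ is in the Laguerre–Pólya class. We prove that $\phi$ is faithful exactly when $\Psi$ *itself* is in that class (Theorem 4). The standard Gaussian passes the first test and fails the second, because $e^{-s^2/2}-1$ has non-real zeros.

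For centered Gaussian mutation the failure occurs already in the smallest nontrivial case of the model of [17]. Two fitness components suffice for arbitrarily many population modes, and three suffice if the fitness function must be unimodal (Theorem 5). The effect concerns the count of modes, and Theorem 6 shows that it involves little probability mass.

Section 2 discusses earlier work. Section 3 classifies the faithful densities, and Section 4 treats Gaussian mutation. Section 5 applies the classification to common operators, and Section 6 concludes.

## 2. RELATED WORK

The transition equation is that of Qi and Palmieri [14], and its Gaussian mixture solution is from [17]. We take the equation as given and do not consider finite populations.

The closest results concern local mutation. Alfaro and Veruete [1] study when the equilibrium of the diffusive replicator–mutator equation is multimodal. Jarret and Jordan [9] prove that a single-basin potential on a path graph has a single-peaked ground state, and give a counterexample on a caterpillar graph. Braida, Bermot and Apers [4] study log-concavity of ground states on the path. The positive result of [9] comes from the sign of a second difference. The same argument covers Laplace mutation, since that kernel reduces an integral equation to a second-order differential equation, as is well known in ecology [11]. Our sufficiency proof extends this argument. As in [9], some of our counterexamples are obtained by choosing the equilibrium first and solving for the landscape. We know of no earlier classification of the kernels.

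A univariate mixture of $n$ Gaussians has at most $n$ modes [5]; see [2] for higher dimensions. This bounds the modes of generation $k$ only by a quantity exponential in $k$. The theory of variation diminishing kernels [7, 8, 15, 16] controls one convolution, whereas an equilibrium depends on all the convolution powers of $\phi$. The complex zeros behind our Gaussian examples also occur in the theory of the Gaussian random walk [6].

Our necessity proof passes through multipliers that preserve real zeros of trigonometric polynomials. This step is a relative of Pólya's theorem on universal factors [13] and of the classification of zero preservers in [3]. Our multiplier is only known to be continuous, so we give a direct argument with Bernstein polynomials. Its compactness step is of a classical kind, cf. [10].

## 3. FAITHFUL MUTATION OPERATORS

### 3.1 Notations and Preliminaries

A *fitness function* is a continuous, positive, bounded function $g$ on $\mathbb R$. A *mutation density* is any probability density $\phi$ on $\mathbb R$. The population evolves by

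$$f_{k+1}=\frac{\phi*(gf_k)}{\int gf_k}. \tag{1}$$

An *equilibrium* is a continuous probability density $f$ with $\lambda f=\phi*(gf)$, where $\lambda=\int gf$ is the mean fitness.

We write $\hat h(\xi)=\int e^{-i\xi x}h(x)\,dx$. Since $\phi$ is a density, $\hat\phi$ vanishes at infinity and $|\hat\phi(\xi)|<1$ for $\xi\ne0$.

The *number of modes* $M(h)$ of a continuous function $h$ is the supremum of those $m$ for which there are points $x_1<y_1<x_2<\dots<y_{m-1}<x_m$ with

$$h(y_i)<\min\{h(x_i),h(x_{i+1})\}\quad\text{for all } i.$$

Thus a plateau counts once, and $M(h)=1$ means that $h$ is unimodal. If $\mathbb R$ is a union of $r$ intervals on which $h$ is monotone, then $M(h)\le r/2+1$. We call $\phi$ *faithful* if $M(f)\le M(g)$ for every fitness function $g$ and each of its equilibria $f$.

The *number of sign changes* $S(h)$ of $h\in L^1$ is the least $r$ such that $\mathbb R$ is a union of $r+1$ intervals, on each of which $h\ge0$ a.e. or $h\le 0$ a.e.

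The Laguerre–Pólya class $\mathcal{LP}$ consists of the nonzero locally uniform limits of real polynomials with only real zeros. Equivalently [8], it consists of the functions

$$Cs^re^{-cs^2+bs}\prod_j(1+a_js)e^{-a_js} \tag{2}$$

with real parameters, $C\ne0$, $c\ge0$, $\sum a_j^2<\infty$ and an integer $r\ge0$.

**Theorem 1** (Schoenberg [15, 16]). *Let $E\in\mathcal{LP}$ and $E(0)=1$. There is a probability measure $\kappa$ with $\hat\kappa(\xi)=1/E(i\xi)$, and $S(\kappa*h)\le S(h)$ for all $h\in L^1$.*

The inequality is usually stated for bounded $h$ and extends to $L^1$ by truncation. We also need a form of Rolle's theorem.

**Lemma 1.** *Let $h$ be a continuous probability density. If for some $r\ge1$ the distributional derivative $h^{(r)}$ is in $L^1$ and $S(h^{(r)})\le 2n$, then $M(h)\le n$.*

*Proof.* The intermediate derivatives are integrable, so $h,\dots,h^{(r-1)}$ are absolutely continuous and vanish at infinity. Rolle's theorem gives $S(h')\le S(h^{(r)})$. If $h$ has $m$ modes, then $h'$ has integrals of alternating sign over $2m$ consecutive intervals. Hence $2m-1\le 2n$. □

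### 3.2 A Sufficient Condition

For an equilibrium $f$, the change caused by selection is the integrable function

$$q=(g/\lambda-1)f,\qquad\text{and}\qquad f=\phi*(f+q). \tag{3}$$

Let $n$ be the number of connected components of $\{g>\lambda\}$. Then

$$S(q)\le 2n,\qquad n\le M(g). \tag{4}$$

The condition that will characterize faithfulness is the following.

**(LP)** *$\hat\phi$ has no real zero, and there is $\Psi\in\mathcal{LP}$ with $1/\hat\phi(\xi)-1=\Psi(i\xi)$ for all real $\xi$.*

**Theorem 2.** *If (LP) holds, every equilibrium satisfies $M(f)\le n\le M(g)$.*

*Proof.* Since $\Psi(0)=0$, (2) gives $\Psi(s)=Cs^rE(s)$ with $r\ge1$, $E\in\mathcal{LP}$ and $E(0)=1$. By (3), $\hat q(\xi)=\Psi(i\xi)\hat f(\xi)$. Therefore $f^{(r)}=C^{-1}\kappa*q$, with $\kappa$ as in Theorem 1. That theorem and (4) give $S(f^{(r)})\le2n$, and Lemma 1 applies. □

### 3.3 Necessity of the Condition

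We derive (LP) from a hypothesis weaker than faithfulness.

**(B)** *There is a constant $C$ such that $M(f)\le M(g)+C$ for every fitness function with $\inf g>0$ and each of its equilibria.*

#### 3.3.1 A Family of Exact Equilibria

For $0<\theta<1$ define the probability density

$$\rho_\theta=(1-\theta)\sum_{j\ge1}\theta^{j-1}\phi^{*j},\qquad \hat\rho_\theta=\frac{(1-\theta)\hat\phi}{1-\theta\hat\phi}.$$

**Lemma 2.** *Let $p>0$ be integrable, with $\log p$ Lipschitz with constant $A$. Put*

$$f=\rho_\theta*p,\qquad g=1+\frac{1-\theta}{\theta}\,\frac pf .$$

*Then $g$ is a fitness function and $f/\int f$ is an equilibrium for it. Moreover, $g$ is monotone on any interval on which $(\log p)'$ is identically $A$ or identically $-A$.*

*Proof.* We have $f(x)\ge p(x)\int\rho_\theta(y)e^{-A|y|}dy$, so $g$ is bounded. The identity $\rho_\theta=(1-\theta)\phi+\theta\,\phi*\rho_\theta$ gives $\phi*(gf)=f/\theta$. Finally, $p(x+t)\le e^{A|t|}p(x)$ implies the same inequality for $f$. So $|(\log f)'|\le A$, which proves the last claim. □

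**Lemma 3.** *There is $\epsilon(\theta)$, tending to $0$ as $\theta\to1$, such that every bounded Lipschitz function $p$ satisfies*

$$\|\rho_\theta*p'\|_\infty\le\epsilon(\theta)\,(\|p\|_\infty+\|p'\|_\infty).$$

*Proof.* The self-convolution of $\min(\phi,1)$ is continuous and not identically zero. Hence $\phi*\phi=c\psi+(1-c)\psi_1$, where $0<c<1$, $\psi$ is the uniform density on an interval, and $\psi_1$ is a density. The density $\psi^{*l}$ is unimodal, so

$$\|\psi^{*l}*p'\|_\infty\le2\|\psi^{*l}\|_\infty\|p\|_\infty ,$$

and $\|\psi^{*l}\|_\infty\to0$ as $l\to\infty$. Expand $(\phi*\phi)^{*j}$ binomially. For each fixed $l$, the terms with fewer than $l$ factors $\psi$ have total weight tending to zero. It follows that $\|\phi^{*j}*p'\|_\infty\le\epsilon_j(\|p\|_\infty+\|p'\|_\infty)$ with $\epsilon_j\to0$. Averaging over $j$ proves the lemma. □

#### 3.3.2 Periodic Tests

Fix $a>0$ such that $\hat\phi$ has no zero in $[-a,a]$, and put $w=1/\hat\phi-1$ on this interval. Then $w$ is continuous, $w(-\xi)=\overline{w(\xi)}$, and $w$ vanishes only at $0$.

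**Lemma 4.** *Assume (B). Let $N\ge1$ and $\omega=a/N$. Let $F(x)=\sum_{|k|\le N}c_ke^{ik\omega x}$ be real, with $2N$ simple zeros per period. Then*

$$Q(x)=\sum_{|k|\le N}w(k\omega)c_ke^{ik\omega x}$$

*has $N$ local maxima per period.*

*Proof.* The function $Q$ is a real trigonometric polynomial of degree exactly $N$, with period $\tau=2\pi/\omega$. Suppose that it has only $n<N$ local maxima per period. We build equilibria with about $N$ modes per period from fitness functions with about $n$.

*Step 1: a periodic profile.* Choose $x_1<y_1<\dots<x_N<y_N<x_1+\tau$ with $F(x_i)>0>F(y_i)$. Let $\tilde Q$ be the piecewise linear interpolant of $Q$ on a periodic grid containing all local extrema of $Q$. Its slopes are nonzero, and it has $2n$ monotone pieces per period.

As the mesh tends to zero, $\tilde Q'\to Q'$ uniformly. Hence the Fourier coefficients $\tilde Q_k$, $k\neq0$, converge in $\ell^1$ to those of $Q$. We have

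$$\frac{\rho_\theta*\tilde Q-\tilde Q_0}{1-\theta}=\sum_{k\ne0}\frac{\hat\phi(k\omega)}{1-\theta\hat\phi(k\omega)}\,\tilde Q_ke^{ik\omega x},$$

and $\sup_{k\ne0}|\hat\phi(k\omega)|<1$. So the right side tends uniformly to $F-c_0$ as the mesh tends to $0$ and $\theta\to1$, jointly.

Fix a fine enough grid, and let $p$ be $\tilde Q$ plus a constant that makes it positive. For all $\theta$ close enough to $1$,

$$\min_i(\rho_\theta*p)(x_i)>\max_i(\rho_\theta*p)(y_i). \tag{5}$$

Choose $\eta,A$ such that $0<\eta\le|(\log p)'|\le A$ a.e.

*Step 2: cutting off.* Let $L$ be a positive multiple of $\tau$, and let $D>0$. Define a continuous function $p_L$ as follows.

- On $[-L,L]$, $p_L=p$.
- For $L\le|x|\le L+D$, $\log p_L$ zigzags with slopes $\pm A$ between the levels $\log p(0)$ and $\log p(0)-1$.
- For $|x|\ge L+D$, $\log p_L$ decreases at rate $A$ as $|x|$ grows.

Then $\|p_L\|_\infty+\|p_L'\|_\infty\le K:=(1+A)\max p$. Also $p_L\ge c:=e^{-1}\min p$ on $[-L-D,L+D]$. Neither constant depends on $\theta$, $D$ or $L$.

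Fix $\theta$ so that (5) holds and $\epsilon(\theta)K<\eta c/2$. Then fix $D$ so that $\int_{-D}^D\rho_\theta\ge1/2$. Let $f_L$ and $g_L$ be obtained from $p_L$ by Lemma 2.

*Step 3: counting.* On $[-L,L]$ we have $f_L\ge c/2$, so Lemma 3 gives $|(\log f_L)'|<\eta$ there. Consequently $g_L$ is monotone on every monotone piece of $p$ in $[-L,L]$. By Lemma 2, the rest of the line splits into a number of monotone pieces of $g_L$ that is independent of $L$. Thus

$$M(g_L)\le 2nL/\tau+O(1)\qquad(L\to\infty).$$

On the other hand, for $|x|\le L-D'$,

$$|f_L(x)-(\rho_\theta*p)(x)|\le\max p\int_{|y|>D'}\rho_\theta .$$

Choose $D'$, independent of $L$, so that this is less than half the gap in (5). Then $f_L$ alternates between high and low values at the translates of the $x_i$ and $y_i$ in $[-L+D',L-D']$. Hence

$$M(f_L)\ge2NL/\tau-O(1).$$

Since $n<N$ and $g_L\ge1$, this contradicts (B) for large $L$. □

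#### 3.3.3 From Periodic Tests to Entire Functions

**Theorem 3.** *(B) implies (LP).*

*Proof.* Keep $a$ and $w$ as above, and put $W(\xi)=i\xi\,w(\xi)$.

*Step 1: zeros on a circle.* Apply Lemma 4 to

$$F(x)=\prod_{j=1}^{2N}\cos\bigl(\omega(x-t_j)/2\bigr)$$

with distinct small $t_j$. Then $Q'$ has $2N$ real zeros per period. This means that the polynomial $\sum_{j=0}^{2N}W((j-N)\omega)c_{j-N}z^j$, of degree $2N$, has all its zeros on the unit circle. As all $t_j\to0$, we have $c_{j-N}\to4^{-N}\binom{2N}j$. Since $W(a)\ne0$, the limit

$$P_N(z)=\sum_{j=0}^{2N}\binom{2N}{j}W\!\left(-a+\frac{ja}{N}\right)z^j$$

also has degree $2N$ and all its zeros $z_1,\dots,z_{2N}$ on the unit circle.

*Step 2: Bernstein polynomials.* The Bernstein polynomial of order $2N$ of $W$ on $[-a,a]$ is

$$B_N(\xi)=\Bigl(\frac{a-\xi}{2a}\Bigr)^{2N}P_N\Bigl(\frac{a+\xi}{a-\xi}\Bigr)=\frac{W(a)}{(2a)^{2N}}\prod_{j}\bigl(a+\xi-z_j(a-\xi)\bigr).$$

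Every zero satisfies $|a+\xi|=|a-\xi|$ and is therefore purely imaginary. Also $B_N(-\xi)=\overline{B_N(\xi)}$ for real $\xi$. Hence $\Pi_N(s)=B_N(-is)$ is a real polynomial with only real zeros. By Bernstein's theorem,

$$\Pi_N(i\xi)\to W(\xi)\quad\text{uniformly on }[-a,a]. \tag{6}$$

*Step 3: compactness.* Put $b=a/2$ and $u_j=1/(ib-r_j)$, where the $r_j$ are the zeros of $\Pi_N$. Then

$$\left|\frac{\Pi_N(ia)}{\Pi_N(ib)}\right|^2=\prod_j\bigl(1+(a^2-b^2)|u_j|^2\bigr).$$

The left side converges, so $\sum|u_j|^2\le K$ for some $K$ independent of $N$. Write

$$\Pi_N(ib+z)=\Pi_N(ib)\,e^{\sigma_Nz}E_N(z),\qquad \sigma_N=\sum_j u_j,\qquad E_N(z)=\prod_j(1+u_jz)e^{-u_jz}.$$

The inequality $|(1+u)e^{-u}|\le e^{|u|^2/2}$ gives $|E_N(z)|\le e^{K|z|^2/2}$. Along a subsequence, $E_N$ therefore converges locally uniformly to an entire function equal to $1$ at $0$.

By (6), $e^{i\sigma_Nt}$ then converges uniformly on a short interval $[0,t_0]$ to a continuous function equal to $1$ at $0$. If $t_0$ is small, $\int_0^{t_0}e^{i\sigma_Nt}dt$ has a nonzero limit. Its product with $i\sigma_N$ is $e^{i\sigma_Nt_0}-1$, which is bounded. So $\sigma_N$ is bounded, and a further subsequence of $\Pi_N$ converges locally uniformly on $\mathbb C$.

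*Step 4: conclusion.* The limit $\Pi$ is in $\mathcal{LP}$ and satisfies $\Pi(i\xi)=i\xi\,w(\xi)$ on $[-a,a]$. By (2), $\Psi(s)=\Pi(s)/s$ is in $\mathcal{LP}$, and $w(\xi)=\Psi(i\xi)$ on $[-a,a]$. By the identity theorem, $\Psi$ does not depend on $a$.

If $\hat\phi$ had a least positive zero $a_0$, then $1/\hat\phi(\xi)=1+\Psi(i\xi)$ would be bounded on $[0,a_0)$, which is impossible. So $\hat\phi$ has no real zero, $a$ is arbitrary, and (LP) holds. □

### 3.4 The Classification

Faithfulness implies (B). Theorems 2 and 3 therefore give the main result.

**Theorem 4.** *For every probability density $\phi$ on $\mathbb R$, the following are equivalent.*

1. *$\phi$ is faithful.*
2. *$M(f)-M(g)$ is bounded above over all fitness functions $g$ with $\inf g>0$ and $M(g)<\infty$, and all their equilibria $f$.*
3. *$\hat\phi$ has no real zero, and $1/\hat\phi(\xi)-1=\Psi(i\xi)$ for some $\Psi\in\mathcal{LP}$.*

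In particular, a faithful density can have neither heavy tails nor very light ones.

**Corollary 1.** *If $\phi$ is faithful, then $m(s)=\int e^{-sx}\phi(x)\,dx$ is finite for all real $s$ near $0$, but not for all real $s$.*

*Proof.* The function $\hat\phi$ is analytic near $0$, and this implies finiteness of $m$ near $0$ [12, Ch. 7]. Suppose that $m$ is finite everywhere. Then it is entire and $m\,(1+\Psi)=1$. So $1+\Psi$ has no zeros, and by (2) it has order at most $2$. Hadamard's theorem gives $1+\Psi=e^R$ for a nonconstant real polynomial $R$. A solution of $R(s)=2\pi i$ is then a non-real zero of $\Psi$, a contradiction. □

## 4. GAUSSIAN MUTATION

Theorem 4 shows that Gaussian mutation is unfaithful, but its proof uses fitness functions with many peaks. We now show that the smallest Gaussian mixtures are enough. In this section $\phi$ is the standard normal density. Other variances follow by scaling.

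### 4.1 An Oscillating Kernel

Let $\kappa$ be the even Schwartz function with

$$\hat\kappa(\xi)=\frac{\xi^2/2}{e^{\xi^2/2}-1}.$$

It has integral $1$. Taking Fourier transforms in (3) shows that every equilibrium satisfies

$$f''=-2\,\kappa*q. \tag{7}$$

**Lemma 5.** *Let $H(x)=\int_{-\infty}^x\kappa*\phi$. As $x\to+\infty$,*

$$H(-x)=-e^{-\sqrt{2\pi}\,x}\cos(\sqrt{2\pi}\,x)+O(e^{-3x}).$$

*In particular, $H$ changes sign infinitely often.*

*Proof.* The function $\hat\kappa(\xi)e^{-\xi^2/2}$ is meromorphic, with poles where $\xi^2\in4\pi i\mathbb Z\setminus\{0\}$. It decays rapidly at the ends of horizontal strips. Its only poles with $0\le\operatorname{Im}\xi\le3$ are $\xi_\pm=\sqrt{2\pi}(\pm1+i)$, with residues $\xi_\pm/2$. Moving the inversion contour to $\operatorname{Im}\xi=3$ gives

$$(\kappa*\phi)(x)=\tfrac i2\sum_\pm\xi_\pm e^{i\xi_\pm x}+O(e^{-3x}).$$

Integrate from $x$ to $\infty$ and use evenness. □

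### 4.2 Arbitrarily Many Modes

Let $g$ be a finite Gaussian mixture with positive weights. The operator $Th=\sqrt g\,\phi*(\sqrt g\,h)$ on $L^2$ is Hilbert–Schmidt and positive semidefinite, and its kernel is strictly positive. By the Perron–Frobenius theorem, its top eigenvalue $\lambda$ is simple and has a positive eigenfunction.

In (1), $\sqrt gf_1\in L^2$ and $\sqrt gf_{k+1}$ is proportional to $T(\sqrt gf_k)$. After normalization, $\sqrt gf_k$ therefore converges in $L^2$ and $gf_k$ converges in $L^1$. Hence there is a unique equilibrium $f$, and $f_k\to f$ uniformly from every initial density. Since $\lambda=\|T\|$, we also have

$$\lambda=\sup_v\frac{\int gv^2}{\|v\|_*^2},\qquad \|v\|_*^2=\frac1{2\pi}\int e^{\xi^2/2}|\hat v|^2\ge\|v\|_2^2+\tfrac12\|v'\|_2^2. \tag{8}$$

**Theorem 5.** *Let mutation be standard Gaussian on $\mathbb R$, and let $N\ge1$. In each of the following classes there is a fitness function whose equilibrium has at least $N$ modes:*

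1. *mixtures of two Gaussians;*
2. *unimodal mixtures of three Gaussians.*

*For these fitness functions and every initial density, $M(f_k)\ge N$ for all large $k$.*

The components have positive weights and unequal variances. A two-component fitness function has at most two modes [5]. One component gives a Gaussian equilibrium, so two is the least possible number.

*Proof.* We put a weak narrow component on a broad background. Its weight is chosen so that the equilibrium is flat to leading order on the left of the narrow component, where the oscillation of Lemma 5 then becomes visible.

*Step 1: the fitness functions.* Take $\beta=0$ for the first class and $\beta=1$ for the second. Put

$$U(y)=\tfrac12y^2+e^{-1/2}y,\qquad G(y)=e^{-(y-1)^2/2},\qquad V=U-\beta G.$$

With a constant $\alpha>0$ chosen in Step 2, let

$$g_\delta(x)=e^{-\delta^2U(\delta x)}+\beta\delta^2G(\delta x)+\alpha\delta\,\phi(x). \tag{9}$$

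This is a mixture of $2+\beta$ Gaussians.

For $\beta=1$ and small $\delta$ it is unimodal. To see this, let $B=e^{-\delta^2U}+\delta^2G$. Both summands increase for $y\le-e^{-1/2}$ and decrease for $y\ge1$. Between these points, $B''/\delta^2$ tends uniformly to $G''-1\le2e^{-3/2}-1<0$. Since $B'(0)=0$, the function $B$ is unimodal with its mode at $0$. So is $\phi$, and hence so is $g_\delta$.

*Step 2: the choice of $\alpha$.* We have $G'\le e^{-1/2}$, with equality only at $0$. So for $y>0$,

$$V(y)-V(-y)=2e^{-1/2}y-\beta\int_{-y}^yG'>0.$$

Let $e_\pm(\alpha)$ be the lowest eigenvalue of the form

$$\int_0^\infty\bigl(\tfrac12v'^2+V(\pm y)v^2\bigr)dy-\alpha v(0)^2$$

on $L^2(0,\infty)$, with no boundary condition imposed. Then $e_+(0)>e_-(0)$. The function $e_+$ is continuous and tends to $-\infty$ as $\alpha\to\infty$. Choose $\alpha>0$ with $e_+(\alpha)=e_-(0)=:\mu_*$.

Reflect the second ground state and join it continuously to the first. This gives a positive decaying solution $F_*$ of

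$$-\tfrac12F''+VF=\mu F\quad(y\ne0),\qquad F'(0+)-F'(0-)=-2\alpha F(0), \tag{10}$$

with $\mu=\mu_*$ and

$$F_*'(0-)=0. \tag{11}$$

Every bounded, nonnegative, nonzero continuous solution $F$ of (10), for any $\mu$, is a multiple of $F_*$. Indeed, since $V\to\infty$, the bounded solutions on each half-line form a one-dimensional space and decay exponentially with their derivatives. Green's identity gives $(\mu-\mu_*)\int FF_*=0$. So $\mu=\mu_*$, and the claim follows by continuity at $0$.

*Step 3: a priori bounds.* Let $f$ be the equilibrium for $g_\delta$, rescaled so that $\max f=1$, and write $\lambda=1-\delta^2\mu_\delta$. We claim that $\mu_\delta$ is bounded as $\delta\to0$.

Taking $v=e^{-\delta^2x^2}$ in (8) and using $g_\delta\ge1-\delta^2U(\delta x)$ gives $\lambda\ge1-C\delta^2$. Conversely, $\|v\|_\infty^2\le\|v\|_2\|v'\|_2$, so

$$\int g_\delta v^2\le(1+C\delta^2)\|v\|_2^2+\alpha\delta\|v\|_2\|v'\|_2\le(1+C'\delta^2)\|v\|_*^2 .$$

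This proves the claim.

Next let $f(x_\delta)=1$. Then $\lambda\le(\phi*g_\delta)(x_\delta)$. If $|\delta x_\delta|\ge2R$ for a fixed $R>0$, this inequality and the Gaussian tail bound give

$$\mu_\delta\ge\inf_{|y|\ge R}U(y)-1-o(1).$$

That is impossible for large $R$. So $\delta x_\delta$ is bounded.

*Step 4: the limit at scale $1/\delta$.* Put $V_\delta=(1-e^{-\delta^2U})/\delta^2-\beta G$. Then $V_\delta\to V$ locally uniformly, and $|V_\delta(y)|\le C(1+y^2)$. Equation (7) becomes

$$-\frac\lambda2f''=\alpha\delta\,\kappa*(\phi f)+\delta^2r_\delta,\qquad r_\delta=\kappa*\bigl[(\mu_\delta-V_\delta(\delta\,\cdot))f\bigr], \tag{12}$$

where $|r_\delta(x)|\le C(1+\delta^2x^2)$.

Let $F_\delta(y)=f(y/\delta)$. By (12), $F_\delta''$ is bounded in $L^1$ on bounded intervals. As $0\le F_\delta\le1$, these functions are locally uniformly Lipschitz. Given any sequence $\delta\to0$, pass to a subsequence along which $\mu_\delta\to\mu$ and $F_\delta\to F$ locally uniformly. Step 3 gives $\max F=1$.

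For fixed $x$ we have $f(x)\to F(0)$, so $\phi f\to F(0)\phi$ in $L^1$. After substituting $x=y/\delta$ in (12) and dividing by $\delta^2$, the first term on the right tends to a point mass $\alpha F(0)$ at the origin. The second tends to $(\mu-V)F$. Thus $F$ solves (10). By Step 2, $F(0)>0$ and $F'(0-)=0$.

*Step 5: the limit at scale $1$.* Put $H_\delta(x)=\int_{-\infty}^x\kappa*(\phi f)$. Then $H_\delta\to F(0)H$ uniformly on $\mathbb R$. Integrating (12) gives a constant $c_\delta$ such that

$$\frac{f'(x)}\delta=c_\delta-\frac{2\alpha}{\lambda}H_\delta(x)+O(\delta|x|)\qquad(|x|\le1/\delta). \tag{13}$$

Average (13) over $[-t/\delta,0]$, where $0<t<1$. Since $H(-\infty)=0$,

$$\frac{F_\delta(0)-F_\delta(-t)}{t}=c_\delta+o(1)+O(t).$$

Let $\delta\to0$ and then $t\to0$. Because $F'(0-)=0$, we obtain $c_\delta\to0$. Consequently

$$f'/\delta\to-2\alpha F(0)H\quad\text{locally uniformly.}$$

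By Lemma 5, the number of strict sign changes of $f'$ tends to infinity along the subsequence. The original sequence was arbitrary, so $M(f)\to\infty$ as $\delta\to0$.

Finally, $M(f)\ge N$ is witnessed by finitely many strict inequalities. It therefore passes to $f_k$ for all large $k$. □

In the limit, the spurious modes far from the narrow component are about $\sqrt{2\pi}$ mutation standard deviations apart. Their size falls by a factor of about $e^{2\pi}$ from one to the next.

### 4.3 The Size of the Spurious Modes

The modes just constructed are shallow. The next result limits the effect for every fitness function.

**Theorem 6.** *Let mutation be standard Gaussian on $\mathbb R$, and let $f$ be an equilibrium for any fitness function $g$. There is a probability density $\tilde f$ with $M(\tilde f)\le M(g)$ and $\|f-\tilde f\|_1<0.06$.*

*Proof.* Let $\phi_t$ be the centered normal density of variance $t$, and let $u=gf/\lambda$. Then $f=\phi_1*u$ and $q=u-f$. Define

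$$\tilde f=\int_{1/2}^{3/2}\phi_t*u\,dt .$$

The heat equation gives

$$\tilde f''=2(\phi_{3/2}-\phi_{1/2})*u=-2\,\phi_{1/2}*q.$$

Theorem 1, (4) and Lemma 1 give $M(\tilde f)\le M(g)$.

For a standard normal variable $Z$, the Cauchy–Schwarz inequality gives

$$\|\partial_t^2\phi_t\|_1=\frac{\mathbb E|Z^4-6Z^2+3|}{4t^2}\le\frac{\sqrt{24}}{4t^2}.$$

The error formula for the midpoint rule now yields

$$\|f-\tilde f\|_1\le\int_{1/2}^{3/2}\frac12\Bigl(\frac12-|t-1|\Bigr)^2\frac{\sqrt{24}}{4t^2}\,dt=\frac{\sqrt{24}}8\Bigl(2-\log\frac{27}4\Bigr)<0.06.\qquad\square$$

## 5. EXAMPLES

Theorem 4 reduces faithfulness to a calculation, and the answer does not depend on the scale of the mutation. The table lists some standard operators.

| Mutation | $\hat\phi(\xi)$ | $\Psi(s)$ | Faithful |
|---|---|---|---|
| Laplace | $(1+\xi^2)^{-1}$ | $-s^2$ | yes |
| Hyperbolic secant | $1/\cosh\xi$ | $-2\sin^2(s/2)$ | yes |
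| Sum of $r$ Laplace steps | $(1+\xi^2)^{-r}$ | $(1-s^2)^r-1$ | iff $r\le2$ |
| Sum of $r$ exponential steps | $(1+i\xi)^{-r}$ | $(1+s)^r-1$ | iff $r\le2$ |
| Logistic | $\xi/\sinh\xi$ | $(\sin s)/s-1$ | no |
| Gaussian with mean $\mu$ | $e^{-i\mu\xi-\xi^2/2}$ | $e^{\mu s-s^2/2}-1$ | no |
| Uniform | $(\sin\xi)/\xi$ | not entire | no |
| Cauchy | $e^{-\lvert\xi\rvert}$ | not entire | no |

In the logistic case, $\Psi$ has no real zero other than $0$ and tends to $-1$ at both ends of the real axis. No function of the form (2) does this. Corollary 1 excludes the last three rows, every compactly supported density, and every density with a power-law tail. In particular it excludes the Cauchy mutation of fast evolutionary programming [18].

In each of the first six rows, $1+\Psi$ lies in $\mathcal{LP}$, so a single mutation step never creates a mode. These operators nevertheless behave differently at equilibrium. Faithfulness is also not preserved by convolution: two Laplace steps per generation are faithful, and three are not.

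The table suggests a simple repair of Gaussian mutation. If the variance is drawn independently for each offspring from an exponential distribution, the resulting step has a Laplace density, and the operator becomes faithful.

## 6. CONCLUSION

On the real line, the number of equilibrium modes is bounded by the number of fitness peaks, for all landscapes, exactly when $1/\hat\phi(\xi)-1$ is a Laguerre–Pólya function of $i\xi$. Gaussian mutation fails this test. In the Gaussian mixture model, two fitness components can produce arbitrarily many persistent modes, although changing less than three percent of the population always restores the bound.

Several questions remain open. We have not classified the densities that are only required to give unimodal equilibria for unimodal fitness functions. We do not know whether every unfaithful density allows arbitrarily many modes with a fixed number of peaks, as the centered Gaussian does. Finally, the components in Theorem 5 have very different variances, and the largest number of modes for two components of equal variance is undetermined.
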